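\documentclass[journal,onecolumn,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}

\title{A Short Proof of Multiparty Interactive Coding Bounds for Intersecting Broadcast Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network of $n=n_1n_2+1$ parties in which $n_2$ broadcast links, each serving $n_1$ parties of its own, meet at one central party. Every received bit is flipped independently with a fixed probability below $1/2$. Mukherjee and Gelles (2021) bounded the overhead of interactive coding in this network by treating four regimes of $(n_1,n_2)$, with three bit-exchange algorithms and two separate analyses of the Rajagopalan--Schulman scheme.

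We give a short proof that uses one scheme for all regimes and analyzes the rewinding through a single invariant. The scheme simulates any fully utilized protocol of $R$ rounds, with vanishing error, in $O\bigl(R(\log\log n+\frac{\log n}{\max\{n_1,\log\log n\}})+\frac{\log n}{n_1}\bigr)$ rounds. This gives the bounds of Mukherjee and Gelles for every $R$ in the first three regimes, and for $Rn_1^2=\Omega(\log\log n_2)$ in the fourth. The last condition is absent from their statement, and we show that the statement is false without it.
\end{abstract}

\section{Introduction}\label{sec:intro}

A long message can be sent over a noisy channel at a constant rate~\cite{Shannon48}. A conversation is harder to protect, since each of its bits may depend on the bit received just before. Schulman~\cite{S96} showed that two parties can still converse at a constant rate. They record their moves in a \emph{tree code} and undo the moves that turn out to be mistaken. Rajagopalan and Schulman~\cite{RS94} carried this method to networks of point-to-point links, with overhead $O(\log(d+1))$ for maximal degree~$d$. The overhead can be made constant on a clique~\cite{ABEGH19}, while on a star with $n$ parties it is $\Theta(\log n/\log\log n)$~\cite{BEGH18}.

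On a broadcast link, the parties can help one another by relaying what they overhear. Gallager~\cite{Gal} used this to let $n$ parties exchange one bit each in $O(\log\log n)$ rounds, and Goyal, Kindler and Saks~\cite{GKS} proved that this is optimal. Mukherjee and Gelles~\cite{MG} introduced a family of networks that has the star and the single broadcast link as its two ends, and proved a coding theorem for the whole family. We know of no other proof of their theorem. The purpose of this paper is to give a simpler one.

\subsection{Problem statement}\label{sec:prob}

We work in the model of~\cite{MG}. It has a central party $p_0$ and $n_2$ disjoint groups of $n_1$ parties each, for a total of $n=n_1n_2+1$. Every party holds a private input.

\subsubsection{Communication model}
The $i$th link joins $p_0$ and the $i$th group. A bit sent on a link reaches all other parties on that link, and $p_0$ may send different bits on different links. To treat all parties alike, we call a party together with one of its links a \emph{speaker}. Each link thus has $n_1+1$ speakers; $p_0$ operates $n_2$ speakers and every other party operates one. A speaker $v$ knows all that its party knows. We write $N(v)$ for the set of speakers of other parties that its party hears, on any link.

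\subsubsection{Fully utilized protocols}
In each round of a fully utilized protocol, every speaker sends one bit. This bit is a function of its party's input and of the bits that the party received in earlier rounds. The number of rounds is fixed in advance. All protocols below are fully utilized. As an intermediate object we also use noiseless protocols of \emph{width} $b$, in which every speaker sends a $b$-bit word per round.

\subsubsection{Noise model}
Fix $0<\epsilon<1/2$. In the noisy network, each received bit is flipped with probability $\epsilon$, independently for all speakers, receivers and rounds. A \emph{simulation} of a noiseless protocol $\pi$ is a protocol for the noisy network. It succeeds if every party outputs everything that it would have sent and received in $\pi$. Our upper bounds on failure probabilities hold for every choice of inputs.

\subsection{Our results}\label{sec:res}

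We prove one bound, with no assumption on how $n_1$ and $n_2$ are related.

\begin{theorem}\label{th:main}
Let $n\geq4$. Every noiseless protocol $\pi$ with $R\geq1$ rounds has a deterministic simulation that fails with probability at most $4n^{-1/8}$ and whose number of rounds is
\begin{equation}\label{eq:main}
O\left(R\left(\log\log n+\frac{\log n}{\max\{n_1,\log\log n\}}\right)+\frac{\log n}{n_1}\right).
\end{equation}
The implied constant depends only on $\epsilon$.
\end{theorem}

In particular, $O(RL)$ rounds always suffice, where throughout the paper
\[
L\triangleq\log\log n+\frac{\log n}{n_1}.
\]
The theorem of Mukherjee and Gelles~\cite[Theorem~1]{MG} follows by substitution. We state it with one added condition, which is discussed below.

\begin{corollary}\label{cor:MG}
Let $n_1\to\infty$, and put $\theta=n_1\log n_1/\log\log n_1$ and
\[
h_{n_1,n_2}=
\begin{cases}
\log\log n_1, & \text{if }\log n_2=O(\log n_1),\\
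\log\log n_2, & \text{if }\log n_2=\Omega(\log n_1)\text{ and }\log n_2=O(n_1),\\
\frac{\log n_2\log\log n_1}{\log n_1}, & \text{if }\log n_2=\Omega(n_1)\text{ and }\log\log n_2=O(\theta),\\[2pt]
\frac{n_1\log n_2}{\log\log n_2}, & \text{if }\log\log n_2=\Omega(\theta).
\end{cases}
\]
In the fourth regime, assume that $Rn_1^2=\Omega(\log\log n_2)$. Then every noiseless protocol with $R$ rounds has a simulation with $O(R\cdot h_{n_1,n_2})$ rounds and vanishing failure probability.
\end{corollary}

\begin{IEEEproof}
In the first two regimes $\log n=O(n_1)$, so $L=O(\log\log n)$. Moreover, $\log n$ is $O(\log n_1)$ in the first and $O(\log n_2)$ in the second. In the last two regimes $\log n=\Theta(\log n_2)$. In the third, $\log n_1=O(\log\log n_2)$, so both terms of $L$ are $O(\log n_2/\log n_1)$. In the fourth, the coefficient of $R$ in~\eqref{eq:main} is $O(\log n_2/\log\log n_2)$, and the assumption on $R$ says exactly that $(\log n)/n_1=O(R\cdot h_{n_1,n_2})$.
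\end{IEEEproof}

The calculation also shows that~\eqref{eq:main} improves the overhead in the third regime, and improves the coefficient of $R$ by a factor of $n_1$ in the fourth.

The statement in~\cite{MG} has no condition on $R$. Its proof for the fourth regime, however, bounds $\lceil R/k\rceil$ by $O(R/k)$ for $k=\lceil(\log\log n_2)/n_1\rceil$. That step needs $Rn_1=\Omega(\log\log n_2)$, which is more restrictive than our condition. Ours cannot be relaxed, because the additive term in~\eqref{eq:main} is necessary in this regime.

\begin{proposition}\label{prop:lower}
Let $\pi$ be any protocol that begins with every non-central party broadcasting an input bit. Every simulation of $\pi$ with at most $\frac{\log n_2}{n_1\log(1/(2\epsilon))}$ rounds fails with probability more than $0.3$ on some input.
\end{proposition}

If $Rn_1^2=o(\log\log n_2)$, as when $R=1$ and $\log\log n_2=n_1^3$, then $R\cdot h_{n_1,n_2}=o((\log n_2)/n_1)$, and no simulation of that length has vanishing error. Corollary~\ref{cor:MG} therefore covers the entire range of parameters in which the statement of~\cite{MG} is true.

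\subsection{Techniques overview}\label{sec:pt}

As in~\cite{ABEGH19,MG}, an inner layer exchanges messages with a small probability of failure, and an outer layer recovers from the failures. The mechanisms in both layers are known. Our contribution is a shorter analysis, together with a formulation in which each mechanism is analyzed only once.

The outer layer is the rewinding scheme of~\cite{RS94}. We measure progress as in~\cite{S96,RS94}, by the length of the correct part of a transcript minus the length of the rest. The analysis in~\cite{MG}, which follows that of Rajagopalan and Schulman, sorts the actions of a party into five types and traces delays along paths in space and time. It then reroutes these paths to find channel errors, and takes a union bound over all paths. We keep a single counter instead: the number $F_t$ of steps up to time $t$ in which the exchange failed \emph{anywhere}. One induction shows that every transcript, and every estimate of a transcript, has progress at least $t-8F_t$. Paths are what gives an overhead depending only on the degree in~\cite{RS94}. Here they can be dropped, since $p_0$ hears all other parties in any case.

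The inner layer is Gallager's idea of relaying within small teams~\cite{Gal}, in the form where each member relays a piece of a codeword (see~\cite[Section~7]{GKS} and~\cite[Section~IV-B]{MG}). We apply it to messages of about $L$ bits, rather than to single bits. With symbols this long, a Reed--Solomon code and one union bound handle all values of $n_1$ and $n_2$. This replaces the three exchange algorithms of~\cite{MG}, and Gallager's theorem need not be quoted.

When $n_1$ is very small, such a message has room for a party's entire strategy over several rounds. Sending strategies is the idea of Braverman et al.~\cite{BEGH18}, adapted to broadcast links in~\cite{MG}. Since our outer layer accepts protocols of any width, this step becomes a statement about noiseless protocols, and the second rewinding analysis of~\cite{MG} is not needed.

\subsection{Notation and conventions}\label{sec:not}

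Logarithms are to base $2$, and $n\geq4$. A string $z$ has length $|z|$ and $r$th symbol $z(r)$. Its prefix of length $r$ is $z^r$, so $z^0$ is empty. Decoders break ties by a fixed rule. We count rounds and make no claim about computational efficiency.

\subsection{Organization}\label{sec:org}

Section~\ref{sec:tools} collects three standard facts, of which only the channel coding theorem is quoted without proof. Sections~\ref{sec:RS} and~\ref{sec:ex} present the outer and inner layers. Section~\ref{sec:chunk} groups rounds together and completes the proof of Theorem~\ref{th:main}. Proposition~\ref{prop:lower}, which that proof does not use, is proved in the appendix.

\section{Some basic tools}\label{sec:tools}

\subsection{A probability bound}

\begin{lemma}\label{lem:tail}
Suppose that each of the events $E_1,\ldots,E_m$ has probability at most $q\leq1$, conditioned on any outcome of the preceding ones. For every real $x>0$, the probability that at least $x$ of them occur is at most $2^mq^x$.
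\end{lemma}

\begin{IEEEproof}
Any $\lceil x\rceil$ given events all occur with probability at most $q^x$, and there are at most $2^m$ ways to choose them.
\end{IEEEproof}

\subsection{Codes}

The first code is given by the channel coding theorem with exponentially small error, applied at a sufficiently low rate.

\begin{lemma}[Section~5.6 of~\cite{ITRC}]\label{lem:ecc}
There is an integer $K=K(\epsilon)$ such that, for every $\ell\geq1$, some code $\{0,1\}^\ell\to\{0,1\}^{K\ell}$ has decoding error probability at most $2^{-\ell}$, for every message, over the binary symmetric channel with crossover probability $\epsilon$.
\end{lemma}

The second is a tree code~\cite{S96}. For completeness we include the standard existence proof by a random convolutional code; see~\cite{Pudlak} for more on linear tree codes.

\begin{lemma}\label{lem:tree}
For all $a,T\geq1$, one can assign a label $\cT(w)\in\F_2^{2a+4}$ to each nonempty string $w$ of at most $T$ symbols from $\F_2^a$ so that the following holds. If $w$ and $\hat w$ have length $t$ and their longest common prefix has length $s<t$, then $\cT(w^r)\neq\cT(\hat w^r)$ for more than half of the indices $r\in\{s+1,\ldots,t\}$.
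\end{lemma}

\begin{IEEEproof}
Choose independent uniform $(2a+4)\times a$ matrices $G_0,\ldots,G_{T-1}$ over $\F_2$, and put $\cT(w)=\sum_{j=1}^{|w|}G_{|w|-j}w(j)$. If $d$ consists of the last $t-s$ symbols of $w-\hat w$, then $d(1)\neq0$ and $\cT(w^{s+r})-\cT(\hat w^{s+r})=\cT(d^r)$. It therefore suffices that, for every $m\leq T$ and every $d$ of length $m$ with $d(1)\neq0$, fewer than half of $\cT(d^1),\ldots,\cT(d^m)$ vanish.

For a fixed $d$ these labels are independent and uniform, since the $r$th contains the term $G_{r-1}d(1)$ and the earlier ones do not involve $G_{r-1}$. By Lemma~\ref{lem:tail}, at least half of them vanish with probability at most $2^m2^{-(a+2)m}$. There are at most $2^{am}$ strings $d$ of length $m$, so the total probability of a violation is at most $\sum_{m=1}^T2^{-m}<1$.
\end{IEEEproof}

\section{A Rajagopalan--Schulman scheme with a single invariant}\label{sec:RS}

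The outer layer uses the network only through the following primitive.

\begin{definition}\label{def:ex}
An \emph{$\ell$-bit exchange} is a protocol for the noisy network in which every speaker starts with an $\ell$-bit message, and every party outputs a guess for the message of each speaker that it hears. The exchange \emph{fails} if any guess of any party is wrong. It has failure probability $p$ if it fails with probability at most $p$ for every choice of messages.
\end{definition}

\begin{theorem}\label{th:rs}
Suppose that there is a $(2b+6)$-bit exchange with failure probability $p$. Then every noiseless protocol $\pi$ of width $b$ with $R$ rounds has a simulation that consists of $2R$ runs of the exchange and fails with probability at most $(4p^{1/8})^R$.
\end{theorem}

\subsection{The simulation}

Fix the inputs, and let $y_v$ be the sequence of words that speaker $v$ sends in $\pi$, continued by zero words after round $R$. Then
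\begin{equation}\label{eq:next}
y_v(r+1)=f_v\bigl((y_u^r)_{u\in N(v)}\bigr)\qquad\text{for all }r\geq0,
\end{equation}
where the function $f_v$ is known to $v$. On histories that cannot occur in $\pi$, define $f_v$ arbitrarily.

Each speaker $v$ tries to build $y_v$ on a stack $z$, which we view as a string of words. A \emph{move} either pushes a word onto the end of the stack or pops its last word, and is encoded by $b+1$ bits. A \emph{log} is a sequence of moves that, starting from the empty stack, never pops an empty stack. The labels of a log $w$ of length $t$ are $\cT(w^1),\ldots,\cT(w^t)$, where $\cT$ comes from Lemma~\ref{lem:tree} with $a=b+1$ and $T=2R$. Each label has $2b+6$ bits.

The speaker also keeps an \emph{estimate} $\hat z_u$ of the stack of every $u\in N(v)$. We abbreviate $(\hat z_u^r)_{u\in N(v)}$ to $\hat z^r$. All speakers run Algorithm~\ref{alg:sim} in parallel. An empty stack always passes the test in line~\ref{line:test}, so the moves of each speaker do form a log.

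\begin{algorithm}[ht]
\caption{The simulation, at speaker $v$}\label{alg:sim}
\begin{algorithmic}[1]
\State Start with the stack $z$, the log $w$ and all estimates $\hat z_u$ empty
\For{step $t=1$ \textbf{to} $2R$}
\If{$|\hat z_u|\geq|z|$ for all $u\in N(v)$, and $z(r+1)=f_v(\hat z^r)$ for all $0\leq r<|z|$}\label{line:test}
\State Push $f_v(\hat z^{|z|})$ onto $z$
\Else
\State Pop the last word of $z$
\EndIf
\State Append this move to $w$, and run the exchange with the message $\cT(w)$
\For{$u\in N(v)$}
\State Find the log of length $t$ whose labels disagree in the fewest places with the $t$ labels received from $u$
\State Let $\hat z_u$ be the stack built by that log
\EndFor
\EndFor
\State \Return the first $R$ words of $z$ and of each $\hat z_u$
\end{algorithmic}
\end{algorithm}

\subsection{The analysis}

Let $z$ be the stack of a speaker $u$, or an estimate of that stack. Let $c(z)$ be the length of the longest common prefix of $z$ and $y_u$, and define the \emph{score} of $z$ as
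\[
\phi(z)\triangleq2c(z)-|z|.
\]
Note that $c(z)\geq\phi(z)$. Call $z$ \emph{correct} if $c(z)=|z|$. Pushing the next word of $y_u$ onto a correct stack raises the score by $1$, and so does popping an incorrect stack. Every other move lowers it by $1$. In particular, the score after $t$ moves has the parity of~$t$.

\begin{lemma}\label{lem:step}
If a speaker $v$ starts a step with $\phi(\hat z_u)\geq\phi(z)$ for all $u\in N(v)$, then its move raises $\phi(z)$.
\end{lemma}

\begin{IEEEproof}
Write $c=c(z)$. If $z$ is correct, every estimate has $c(\hat z_u)\geq\phi(\hat z_u)\geq\phi(z)=c$. By~\eqref{eq:next}, the test passes and $v$ pushes $y_v(c+1)$.

If $z$ is incorrect, we must show that the test fails. This is clear if some estimate is shorter than $z$. Otherwise every estimate satisfies
\[
2c(\hat z_u)=\phi(\hat z_u)+|\hat z_u|\geq\phi(z)+|z|=2c,
\]
and~\eqref{eq:next} gives $f_v(\hat z^c)=y_v(c+1)\neq z(c+1)$.
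\end{IEEEproof}

Let $F_t$ be the number of failed exchanges in the first $t$ steps.

\begin{lemma}\label{lem:inv}
After step $t$, every stack and every estimate has score at least $t-8F_t$.
\end{lemma}

\begin{IEEEproof}
We use strong induction on $t$. At $t=0$ all scores are $0$. Let $t\geq1$.

\emph{Stacks.} Before step $t$, all scores are at least $\Phi=t-1-8F_{t-1}$. A stack of score exactly $\Phi$ gains $1$, by Lemma~\ref{lem:step}. Any other stack has score at least $\Phi+2$, by parity, and loses at most $1$. So every stack ends the step with score at least $\Phi+1\geq t-8F_t$.

\emph{Estimates.} Suppose that $\hat z_u$ is built by the log $\hat w$, while the true log of $u$ is $w$. Let $s\leq t$ be the length of their longest common prefix. Let $e$ be the number of labels that the decoding party received incorrectly from $u$ in steps $s+1,\ldots,t$. The two logs have the same first $s$ labels, and $\hat w$ fits the received labels at least as well as $w$ does. Hence the last $t-s$ labels of $\hat w$ differ from the received ones in at most $e$ places, and from those of $w$ in at most $2e$ places. Lemma~\ref{lem:tree} gives
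\[
t-s\leq4e\leq4(F_t-F_s).
\]
Now $\hat z_u$ is obtained by $t-s$ moves from the stack that $u$ had after step $s$. That stack has score at least $s-8F_s$, by induction if $s<t$ and by the previous paragraph if $s=t$. Therefore
\[
\phi(\hat z_u)\geq s-8F_s-(t-s)=t-8F_s-2(t-s)\geq t-8F_t,
\]
which completes the induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:rs}]
If $F_{2R}\leq R/8$, then all final stacks and estimates have score at least $R$, by Lemma~\ref{lem:inv}. Their first $R$ words are then correct, and the simulation succeeds. Each exchange fails with probability at most $p$ whatever happened before it. Lemma~\ref{lem:tail} thus gives $\Pr(F_{2R}>R/8)\leq2^{2R}p^{R/8}$.
\end{IEEEproof}

\section{One broadcast algorithm for all regimes}\label{sec:ex}

\begin{lemma}\label{lem:ex}
For every $\ell\geq1$, there is a deterministic $\ell$-bit exchange with $O(\ell+L)$ rounds and failure probability $1/n$.
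\end{lemma}

\begin{IEEEproof}
Let $m=\min\{n_1+1,\lceil\log n\rceil\}$, so that $m\geq2$. Split the speakers of each link into \emph{teams} of size at least $m$ and less than $2m$. After padding the messages with $O(L)$ zeros, we may assume that
\begin{equation}\label{eq:ell}
\ell\geq\log(32m)+\frac{12\log n}{m}.
\end{equation}
Each team uses a Reed--Solomon code~\cite{ReedSolomon}. In a team of size $g$, regard the $g$ messages as the coefficients of a polynomial $P$ of degree less than $g$ over $\F_{2^\ell}$. Fix $2g$ distinct points of this field, which is possible by~\eqref{eq:ell}, and give two of them to each member. All teams run the following two phases in parallel, with the codes of Lemma~\ref{lem:ecc}.
\begin{enumerate}
\item Each member broadcasts its message. It decodes the messages of its teammates and so obtains its own version of $P$.
\item Each member broadcasts the pair of values that its version of $P$ takes at its two points.
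\end{enumerate}
This takes $3K\ell$ rounds. Every party on the link now holds $g$ pairs from the team, including its own if it is a member. It outputs the coefficients of a polynomial of degree less than $g$ that matches as many of these pairs as possible.

Fix the messages, a team, and a listening party on the team's link. Call a member \emph{faulty} if it decodes some teammate incorrectly in phase~1, or if the listener decodes this member incorrectly in phase~2. Suppose that at most $g/4$ members are faulty. Then $P$ matches at least $3g/4$ of the listener's pairs. Any other polynomial of degree less than $g$ agrees with $P$ at fewer than $g$ points, and hence at both points of fewer than $g/2$ members. It therefore matches fewer than $g/2+g/4$ pairs, and the listener outputs $P$.

Each member is faulty with probability at most $g2^{-\ell}$. This event is determined by the noise on what the member receives in phase~1 and the noise from the member to the listener in phase~2. These sets of noise bits are disjoint for different members, so the events are independent. By Lemma~\ref{lem:tail}, \eqref{eq:ell} and $m\leq g<2m$, the listener errs with probability at most
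\[
2^g\bigl(g2^{-\ell}\bigr)^{g/4}=\bigl(16g2^{-\ell}\bigr)^{g/4}\leq\bigl(n^{-12/m}\bigr)^{g/4}\leq n^{-3}.
\]
There are $n$ parties, and there are fewer than $n$ teams because each team contains a non-central party. A union bound completes the proof.
\end{IEEEproof}

\section{Simulating several rounds at once}\label{sec:chunk}

Theorem~\ref{th:rs} and Lemma~\ref{lem:ex} already simulate $R$ rounds in $O(RL)$ rounds, which settles the first three regimes. The same cost covers any width up to $O(L)$. The next lemma, which is the device of~\cite{BEGH18} in the form used in~\cite{MG}, trades this spare width for rounds.

\begin{lemma}\label{lem:chunk}
Let $\pi$ be a noiseless protocol of width $1$ with $R$ rounds, and let $k\geq1$. There is a noiseless protocol $\tilde\pi$ of width $b=2^{n_1(k-1)+1}$ with $2\lceil R/k\rceil$ rounds, at the end of which every party knows what it sends and receives in $\pi$.
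\end{lemma}

\begin{IEEEproof}
Pad $\pi$ to a multiple of $k$ rounds. Suppose that all parties know their transcripts up to some round of $\pi$. We advance by $k$ rounds of $\pi$ in two rounds of $\tilde\pi$, filling unused bits with zeros.

In the first round, every non-central party broadcasts a table. For each $0\leq r<k$, and each of the $2^{n_1r}$ strings that the party might receive in the next $r$ rounds, the table lists the bit that it would send next. The table has $\sum_{r<k}2^{n_1r}\leq b$ bits. With all the tables and its own input, $p_0$ computes the next $k$ rounds of $\pi$ on every link.

In the second round, $p_0$ broadcasts on each link the $k\leq b$ bits that it sends there in those rounds. From these bits and the tables of its group, each non-central party computes the same $k$ rounds on its own link.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Apply Lemma~\ref{lem:chunk} with $k=1+\lfloor(\log L)/n_1\rfloor$, so that $b\leq2L$. Simulate $\tilde\pi$ by Theorem~\ref{th:rs}, using the exchange of Lemma~\ref{lem:ex}. The failure probability is at most $\min\{1,(4n^{-1/8})^{2\lceil R/k\rceil}\}\leq4n^{-1/8}$, and the number of rounds is
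\[
O\bigl(\lceil R/k\rceil L\bigr)=O\left(\frac{RL}{k}+L\right)=O\left(R\left(\log\log n+\frac{\log n}{n_1k}\right)+\frac{\log n}{n_1}\right).
\]
Finally, $n_1k\geq n_1$ and $n_1k\geq\log L$. Adding these inequalities gives $2n_1k\geq\log(n_1L)\geq\log\log n$. Hence $n_1k\geq\frac12\max\{n_1,\log\log n\}$, and~\eqref{eq:main} follows.
\end{IEEEproof}

\begin{remark*}
The argument also gives the error rates obtained in the proofs of~\cite{MG}. In the first three regimes we may apply Theorem~\ref{th:rs} to $\pi$ itself, and the failure probability is $n^{-\Omega(R)}$. In the fourth it is $n^{-\Omega(\lceil R/k\rceil)}$, with $k=O((\log\log n_2)/n_1)$.
\end{remark*}

\appendices

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Choose the input bits independently and uniformly. Generate the noise by replacing each received bit, with probability $2\epsilon$, by a fresh uniform bit. Suppose that the simulation has $M\leq\frac{\log n_2}{n_1\log(1/(2\epsilon))}$ rounds. Call a link \emph{jammed} if all $n_1M$ bits that $p_0$ receives on it are replaced. The links are jammed independently, each with probability $(2\epsilon)^{n_1M}\geq1/n_2$. So some link is jammed with probability at least $1-(1-1/n_2)^{n_2}\geq1-1/e$.

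Condition on the set of replaced bits, which is independent of the inputs, and suppose that link $i$ is jammed. The $i$th group can influence the rest of the network only through what $p_0$ receives on that link. Hence the output of $p_0$ is independent of the inputs of this group, and it reports the input bit of the group's first party incorrectly with probability at least $1/2$. The average failure probability is therefore at least $(1-1/e)/2>0.3$, and some input attains at least the average.\hfill\IEEEQED

\end{document}
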